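\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\NG}{\operatorname{NG}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\lv}{\underline{v}}

\title{Self-Play in Zero-Sum Markov Games:\\ Removing Common Observations and the Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

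\begin{abstract}
We study payoff-based decentralized learning in discounted zero-sum Markov games from a single trajectory. For finite games, Ouhamma and Kamgarpour require only that one unknown joint strategy explores the state space. However, their exponent grows with the depth of the game, and their players must see the same state and start together. We remove these restrictions and allow general state spaces with finite action sets. We assume that one unknown joint strategy mixes and that its stationary law dominates every transition up to a constant. We also assume that each player has a private model class that expresses transitions and payoffs through her own observations. The players run the same algorithm, but they start at arbitrary times, have no assigned roles or shared randomness, and never see each other's actions or observations. We prove that, at every time after a polynomial delay, the strategies being played have expected Nash gap at most $\epsilon$. The polynomial does not involve the number of states, and its degree is an absolute, though very large, constant. With finitely many latent states, a variant outputs an $\epsilon$-equilibrium after $\widetilde O(\epsilon^{-2})$ steps, which is optimal in $\epsilon$.
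\end{abstract}

\section{Introduction}

Zero-sum Markov games go back to \citet{shapley}, whose value iteration solves them when the model is known. When it is unknown, the players must learn by playing. A demanding version of this problem is payoff-based decentralized learning along one trajectory. A player sees her own payoffs but not her opponent's actions, nobody communicates, and the state is never reset. The usual goals are convergence to equilibrium in self-play, and rationality, meaning convergence to a best response against a stationary opponent \citep{bowling}.

Most finite-time results assume that every strategy pair visits every state \citep{wei,cai,zhang}. Building on \citet{sayin} and \citet{chen}, \citet{ok} ask only for one unknown pair whose chain is irreducible and mixes. Their sample complexity is $\widetilde O(\epsilon^{-(24d_r+32)})$, where $d_r$ is the number of steps this pair needs to connect all states. They suggest that the exponential dependence on $d_r$ is inherent. They also leave open lower bounds for players who cannot coordinate, and the extension to continuous spaces.

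These questions share one difficulty. Under so weak an assumption, some states are reached only if both players choose the right actions many times in a row. The opponents must therefore explore as a team. Two standard modelling conventions help them do so.

\paragraph{Common observations.} Players who see the same states and payoffs can each simulate one deterministic centralized learner \citep{bt03}. This fails once each player has her own sensor and fits her own model, as is typical in large state spaces. The players then have different data, different errors and no common names for states.

\paragraph{Common clock.} Phased and two-loop algorithms need both players to start at the same step. Without that, a player cannot tell whether her data come from a partner who was exploring with her or from an opponent who was doing something else.

\begin{center}
\textbf{\textit{Is one unknown exploratory strategy enough to learn an equilibrium in polynomial time, in a general state space, when the players share nothing but their algorithm?}}
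\end{center}

\paragraph{Contributions.} The answer is yes for finite action sets, provided that the stationary law of the exploratory strategy dominates all transitions and that each player's model class is realizable (Assumptions \ref{as:one} and \ref{as:real}). Under these assumptions we obtain:
\begin{itemize}
\item a polynomial last-iterate guarantee in expectation, with private observations, arbitrary starting times, no roles and no shared randomness (Theorem \ref{thm:main});
\item the optimal rate $\widetilde O(\epsilon^{-2})$ for an output strategy, under the same information constraints, when there are finitely many latent states (Theorem \ref{thm:block});
\item rationality against stationary opponents for which the assumptions persist (Corollary \ref{cor:rat}).
\end{itemize}
In this model, lack of coordination therefore has at most a polynomial cost, and $d_r$ need not appear in the exponent. The proof rests on three ideas:
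\begin{itemize}
\item an exploration problem that is the same for both players, and that each can estimate privately by contrastive regression;
\item a change of measure that gives concentration for data-dependent functions along a trajectory that need not mix;
\item a one-sided test that no behaviour of the opponent can turn against a correct answer, so that a few accidental synchronizations suffice.
\end{itemize}

\textbf{Organization.} Section 2 gives the setting. Section 3 presents the algorithm and the results. Section 4 states the main lemmas and discusses limitations. The appendices contain complete proofs.

\section{Preliminaries}

\paragraph{Notations.} We write $[A]=\{1,\dots,A\}$, $x_+=\max(x,0)$ and $0/0=0$. The value of a matrix game is $\val$. All functions and selections are measurable.

\subsection{Setting}

The state space $\cS$ is standard Borel. Both players have action set $[A]$, after duplicating actions if necessary. For a state $s$ and a joint action $u$ we write $z=(s,u)$. The transition kernel is $P(\cdot|z)$ and the discount factor is $\gamma\in(0,1)$. We rescale the mean payoffs so that $R^1,R^2\in[0,1]$ and $R^1+R^2=1$.

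\paragraph{Payoff-based information.} At step $t$, player $i$ sees only her \emph{view} $o^i(s_t)$. She chooses an action using private randomness and receives a payoff $r_t^i\in[0,1]$ with mean $R^i(z_t)$. Given the past, the law of $(r_t^1,r_t^2,s_{t+1})$ depends only on $z_t$. Sensor noise is part of the state, so the two views may be correlated in any way. A player can count her own steps, but does not know when her opponent began to learn.

Values are normalized: $v^i_{\pi^1,\pi^2}(s)=(1-\gamma)\E\sum_t\gamma^tR^i(z_t)$. For a fixed player we drop the index and put
\[
\cT V(z)=(1-\gamma)R(z)+\gamma\int V\,dP(\cdot|z).
\]
Her minimax value $V^*$ is the fixed point of the contraction $\val\cT$, and $Q^*=\cT V^*$. The guarantee $\lv_\pi(s)$ of her stationary strategy $\pi$ is the infimum of her value over all opponents, including those who see the full history of states.

\begin{definition}[Nash gap]
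Let $\gap=\sum_{i=1,2}(V^{*i}-\lv^i_{\pi^i})\in[0,1]$. At each state this is the sum of the two gains from unilateral deviation. For a measure $\lambda$ on $\cS$,
\[
\NG(\pi^1,\pi^2)=\sup\Big\{\int\gap\,d\nu:\ \nu\text{ a probability measure},\ \nu\le\lambda\Big\}.
\]
\end{definition}
Our $\lambda$, fixed in Section \ref{sec:thm}, dominates every transition law. In a finite game it can be taken to dominate every point mass, and $\NG$ is then the maximum over states.

\subsection{Limiting assumptions in state-of-the-art}

\paragraph{Exploration by action noise.} Consider a lock with states $0,\dots,d$, where $d\ge2$. At each state below $d$, one unknown joint action advances by one. All other moves lead to $0$. Let the players use the correct actions, except that one of them errs with probability $1/d$. This strategy mixes in $2d$ steps and gives every state mass at least $1/(4d+4)$. Yet $d_r\ge d$, and uniform play gives the last state mass at most $A^{-2d}$. Lower bounds on action probabilities therefore do not ensure efficient exploration.\footnote{The example also shows that the stationary-mass bound in Lemma 2 of \citet{ok} cannot hold as stated. We quote their rate as they give it and use none of their lemmas.}

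\paragraph{Shared information.} Now let each state of the lock produce two images, one for each player, that never repeat. Let several joint actions advance, while mismatched halves of them do not. The players must make matching choices at states they cannot name, using representations learned from separate data. This is the situation our algorithm has to handle.

\section{Algorithm and sample complexity}

\subsection{Algorithm}\label{sec:alg}

Each player has a finite class $\cF$ of models. A model is a function $f(z,s')\ge0$ together with a payoff function $R_f(z)\in[0,1]$, and both depend on states only through her view. Every function she computes below is thus a function of her view.

The algorithm takes $A$, $\gamma$ and an integer $Z$ that bounds all problem parameters. Set
\[
H=Z^2,\qquad Z\ll m_1\ll m_2\ll M\ll L\ll n,\qquad W=n^{10},
\]
where $x\ll y$ means $y=x^{c_0}$ for a sufficiently large absolute integer $c_0$. A player usually plays her selected strategy. Occasionally she runs an \emph{experiment}, acting as though her opponent had started one at the same step.

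\begin{algorithm}[h]
\caption{Experiment and Verify (one player)}\label{alg}
\begin{algorithmic}[1]
\LOOP
\IF{a private coin of bias $n^{-3}$ shows heads}
\STATE Draw a role uniformly from $\{1,2\}$. Start with no records and $\hat K=0$.
\FOR{phase $m=1,\dots,M$}
\STATE Play one round for each of the $n$ cards of the timetable, then refit $(\hat K,\hat R)$.
\ENDFOR
\STATE Store the records, the operator $\hat\cT$ and the candidate $(V,\pi)$.
\ELSE
\STATE Play one step of the selected strategy.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Rounds.} Add an action $\star$, which means ``draw an action privately and uniformly''. Extend $P$, $R$ and all models to it by averaging. Let $\cU=([A]\cup\{\star\})^2$, ordered lexicographically, and let $U=|\cU|$. A player in role $\iota$ treats coordinate $\iota$ of $u\in\cU$ as her own action and the other as her opponent's. A \emph{card} is an element
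\[
(h,u^-,u,\vartheta)\in\Sigma=[H]\times\cU\times\cU\times\{1/M^2,2/M^2,\dots,1/M\}.
\]
The \emph{timetable} is a fixed sequence of $n$ cards, supplied by Lemma \ref{lem:fair}. It depends only on $Z$ and $A$.

A round has steps $0,\dots,h$. At step $t\le h-2$ the player \emph{plans}: she plays her coordinate of the first $u'\in\cU$ such that
\begin{equation}\label{eq:sel}
\hat G_{H-t}(s_t,u')\le\min_{u''}\hat G_{H-t}(s_t,u'')+\vartheta,
\end{equation}
with $\hat G$ defined below. At steps $h-1$ and $h$ she plays her coordinates of $u^-$ and $u$. If this is round $j$ of the experiment, she stores her view of $z_j^-=(s_{h-1},u^-)$ and of the \emph{record} $(z_j,r_j,y_j')$. Here $z_j=(y_j,u_j)=(s_h,u)$, $r_j$ is her payoff at step $h$, and $y'_j=s_{h+1}$ starts the next round.

\paragraph{Fitting.} After phase $m$ there are $N=mn$ records. The player draws $k_1,\dots,k_L$ independently and uniformly from $[N]$. We call the pairs $z^-_{k_l}$ her \emph{anchors}. Put
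\[
g_f(z,y)=\frac{f(z,y)}{f(z,y)+\frac mL\sum_{l}f(z^-_{k_l},y)}.
\]
She chooses $\hat f\in\cF$ to minimize
\begin{equation}\label{eq:loss}
\frac1N\sum_{j\le N}\Big[(1-g_f(z_j,y_j'))^2+\frac1n\sum_{k\le N}g_f(z_j,y_k)^2+(R_f(z_j)-r_j)^2\Big].
\end{equation}
She then sets $\hat g=g_{\hat f}$, $\hat R=R_{\hat f}$ and $\hat KV(z)=\frac1n\sum_{j\le N}\hat g(z,y_j)V(y_j)$.

\paragraph{Planning.} A \emph{recursion} is a triple $(\kappa,\op,V_0)$ with $\kappa\in\{\gamma,1\}$, $\op\in\{\min_u,\val\}$ and $V_0:\cS\to[0,1]$. The operator $\val$ ignores $\star$. Starting from $\hat V_0=V_0$, a recursion defines
\begin{equation}\label{eq:rec}
\hat Q_k=\min\{1,(1-\kappa)\hat R+\kappa\hat K\hat V_{k-1}\},\qquad \hat V_k=\op\hat Q_k .
\end{equation}
The functions $\hat G_k$ in \eqref{eq:sel} are the $\hat Q_k$ of the recursion $(1,\min_u,1)$. After the last phase the player runs the recursion $(\gamma,\val,0)$. Her \emph{candidate} is $V=\val\hat Q_H$ together with a maximin strategy $\pi(\cdot|s)$ of $\hat Q_H(s,\cdot)$. Her operator is $\hat\cT V=\min\{1,(1-\gamma)\hat R+\gamma\hat KV\}$.

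\paragraph{Selection.} Divide the preceding $3W$ steps into three windows of length $W$, and consider the experiments that lie entirely in one window. Take a candidate $(V,\pi)$ from the first, an operator $\hat\cT$ from the second and an experiment from the third. Compute
\begin{equation}\label{eq:test1}
\frac Un\sum_{j}\mathbf 1\{V(y_j)>\hat\cT V(y_j,\pi,b_j)\}\;A\,\pi(a_j|y_j)\,\big(V(y_j)-(1-\gamma)r_j-\gamma V(y_j')\big).
\end{equation}
The sum is over the rounds $j\le m_2n$ in which $u_j$ prescribes $\star$ to the player and some $b_j\in[A]$ to her opponent. Her realized action is $a_j$, and an argument $\pi$ denotes averaging over her action. Discard the candidate if any such statistic exceeds $\eta=3ZUm_2\beta$, where $\beta=M^{-1/6}$.

The \emph{score} of a surviving candidate $(V,\pi)$ is the maximum of
\begin{equation}\label{eq:test2}
\frac1n\sum_{j\le m_1n}(V'-V)_+(y_j)
\end{equation}
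over survivors $(V',\pi')$ and experiments in the third window. Select the strategy of a survivor with the least score. If this rule is undefined, select the uniform strategy.

\subsection{Theoretical statement}\label{sec:thm}

\begin{assumption}[One exploratory strategy]\label{as:one}
There are a stationary joint strategy $\pi_r$ with stationary law $\mu$, an integer $\tau\ge1$ and a constant $C\ge1$ such that
\[
\text{(a)}\ \ \sup_s\|P_{\pi_r}^\tau(\cdot|s)-\mu\|_{\rm TV}\le\tfrac14,\qquad\qquad
\text{(b)}\ \ P(\cdot|z)\le C\mu\ \text{ for all }z.
\]
\end{assumption}
Neither $\pi_r$ nor $\mu$ is known, and other strategies need not mix. We take $\lambda=C\mu$. In a finite game, the assumption of \citet{ok} gives ours with $C=1/\min_s\mu(s)$.

\begin{assumption}[Realizability]\label{as:real}
For each player $i$ there are $f\in\cF^i$ and a $\sigma$-finite measure $\nu^i$ on $\cS$ such that, for all $z$,
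\[
\|P(\cdot|z)-f(z,\cdot)\nu^i\|_1\le\zeta,\qquad |R_f(z)-R^i(z)|\le\zeta .
\]
\end{assumption}
The measure $\nu^i$ is unknown and unrestricted, so nobody has to model how observations are generated. The slack $\zeta$ lets us replace an infinite class by a net. The assumption does require each view to contain what matters for dynamics and payoffs, so it excludes general partial observability.

Let $\pi_t^i$ be the map from views to mixed actions that player $i$ uses at step $t$.

\begin{theorem}[Nash gap bound]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $Z\ge c$ be an integer, and suppose that Assumptions \ref{as:one} and \ref{as:real} hold with
\begin{equation}\label{eq:Z}
\max\Big\{A,\ C,\ \tau,\ \log|\cF^1|,\ \log|\cF^2|,\ \frac1{1-\gamma}\Big\}\le Z,\qquad\zeta\le Z^{-c}.
\end{equation}
Let player $i$ behave arbitrarily until a time $t_i$ and run Algorithm \ref{alg} with parameter $Z$ from then on. Then
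\[
\E\,\NG(\pi_t^1,\pi_t^2)\le 1/Z\qquad\text{for every }t\ge\max(t_1,t_2)+Z^c .
\]
\end{theorem}
Taking $Z\ge1/\epsilon$ gives a sample complexity that is polynomial in $1/\epsilon$ and in the quantities in \eqref{eq:Z}.

The main example is a \emph{block game}, the two-player form of the model of \citet{du}. A latent state $\ell\in[S]$ evolves by a kernel $T$ and, with the joint action, determines the mean payoffs. At each step a pair of views is drawn from an unknown law $O_\ell$. Player $i$ has a finite class $\Phi^i$ containing an unknown decoder $\phi^i$ that recovers $\ell$ from her view. Assumption \ref{as:real} holds with $\nu^i=\sum_\ell O_\ell$ and $f=T(\phi^i(x')|\phi^i(x),u)$, where $x,x'$ are her views. Discretizing $T$ and $R$ gives $\log|\cF^i|=\log|\Phi^i|+O(S^2A^2\log(S/\zeta))$. Finite games are the case in which the view is $\ell$ itself.

\begin{theorem}[Optimal rate for block games]\label{thm:block}
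Suppose that the latent game of a block game has a strategy satisfying Assumption \ref{as:one}(a), with all stationary probabilities at least $1/C$. Let $Z\ge c$ satisfy \eqref{eq:Z} and let $\epsilon\le1/2$. If player $i$ runs the variant in Appendix \ref{app:block} from time $t_i$, the \emph{selected} strategies $\hat\pi_t^i$ satisfy
\[
\E\,\NG(\hat\pi_t^1,\hat\pi_t^2)\le\epsilon\qquad\text{for every }t\ge\max(t_1,t_2)+Z^c\epsilon^{-2}\log^2(1/\epsilon).
\]
\end{theorem}
Here $\NG$ controls the mean gap from every latent state. The exponent $2$ is necessary already for a two-armed bandit.

\begin{corollary}[Rationality]\label{cor:rat}
Let player 2 follow a stationary strategy $\pi^2$. Suppose that the game obtained by averaging $P$ and $R^1$ over $\pi^2$ satisfies the hypotheses of Theorem \ref{thm:main} for player 1. If she runs Algorithm \ref{alg} from time $t_1$, then for $t\ge t_1+Z^c$ and every probability measure $\nu\le\lambda$,
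\[
\E\int\Big(\sup_{\pi^1}v^1_{\pi^1,\pi^2}-v^1_{\pi^1_t,\pi^2}\Big)d\nu\le1/Z .
\]
\end{corollary}

\paragraph{Comparison with state-of-the-art.} For finite games with a commonly observed state, \citet{zhang} improves the last-iterate rate of \citet{cai} to $\widetilde O(t^{-1/4})$. That guarantee holds with high probability at all times, which is a stronger mode of convergence than ours, but it requires every strategy pair to reach every state. Under weak reachability, the exponents of \citet{ok}, and of \citet{dandrea} for a different solution concept, depend on the depth of the game. \citet{yong} prove convergence of unsynchronized learners in finite weakly acyclic games.

For large state spaces, the game results of \citet{ni} and \citet{cui} use episodes and a common observation. In the single-agent case, condition (b) is a form of pushforward coverability, which permits episodic learning from rich observations \citep{afk,afjkm}. \citet{levine} learn a representation without resets when the controlled latent dynamics are deterministic. We know of no earlier polynomial guarantee for joint exploration by players who have neither common observations nor a common clock.

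Several ingredients come from elsewhere. Steering toward poorly known transitions is the principle of R-max \citep{bt02}. Our weight $p/(p+\rho)$ below is a form of the pushforward objective of \citet{afk}, and contrastive estimation of such weights appears there and in \citet{misra}. The operator $\hat K$ is a stochastic mesh \citep{rust,broadie}. Varying a threshold to obtain agreement is standard in replicable learning \citep{ilps}, and guessing roles appears in \citet{bt03}. Lemma \ref{lem:fair} combines the coupling of \citet{hrs} with the argument of \citet{newman}. Lemma \ref{lem:conc} is a trajectory analogue of sample compression \citep{lw}.

\section{Proof sketch}

Write $P(dy|z)=p(z,y)\lambda(dy)$, so that $0\le p\le1$ and $\lambda(\cS)=C$. Let $\|\varphi\|=\int|\varphi|\,d\lambda$. For a function $Q$ of $(s,u)$, let $\|Q\|=\int\max_u|Q|\,d\lambda$. An experiment is \emph{synchronized} if both players start it at the same step with opposite roles.

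\subsection{Key properties of a synchronized experiment}

Throughout this subsection we condition on the history at the start of a synchronized experiment. Without resets, the state at which a round begins can be correlated with its card. The first lemma shows that one fixed timetable makes this correlation harmless in all games at once.

A \emph{scoring process} lives on a standard Borel space with a probability measure $\mu$. Given a state and a card, it draws a number $X\in[-1,1]$ and a next state. The next state must have law at most $Z\mu$. From every state, $X$ must have mean zero when the card is uniform on $\Sigma$.

\begin{lemma}[Fair timetable]\label{lem:fair}
There is a sequence of $n$ cards along which every scoring process, from every initial state, satisfies $\E|\frac1n\sum_jX_j|\le1/L$.
\end{lemma}

The data collected in $m$ phases are described by the densities
\[
\rho_{m,u}=\frac1n\sum_{j\le mn:\,u_j=u}p(z_j^-,\cdot),\qquad\rho_m=\sum_u\rho_{m,u}.
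\]
Fix $m\ge1$ and a player. Her anchors give the approximation $\tilde\rho=\frac mL\sum_lp(z^-_{k_l},\cdot)$. Let $\bD$ be the law of a record in which $y$ has density $\tilde\rho/m$, $u$ is uniform, and $(r,y')$ is drawn from the game at $(y,u)$. Put $\xi=L^{-1/3}$.

\begin{lemma}[Concentration without mixing]\label{lem:conc}
We have $\E\|\tilde\rho-\rho_m\|\le m\xi$. Moreover, consider at most $e^Z$ functions $\varphi$ from records to $[0,1]$. They may depend on the anchors and on $y_{j_0}$ for one fixed index $j_0$. Then
\[
\E\max_\varphi\Big|\frac1N\sum_{j\le N}\varphi(z_j,r_j,y'_j)-\bD\varphi\Big|\le\xi .
\]
\end{lemma}

Although the players have different views and models, they estimate the same kernel:
\begin{equation}\label{eq:K}
K_mV(z)=\int\frac{p(z,y)\rho_m(y)}{p(z,y)+\rho_m(y)}\,V(y)\,\lambda(dy).
\end{equation}
This is the true kernel, killed with probability $p/(p+\rho_m)$ after each transition. Minimizing the survival probability therefore drives the trajectory toward transitions that the data do not cover. The \emph{ideal} version $Q_k$ of a recursion is \eqref{eq:rec} with $(R,K_m)$ in place of $(\hat R,\hat K)$.

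\begin{lemma}[Accuracy]\label{lem:acc}
Fix $1\le m\le M$, a player and at most $W$ recursions chosen before the experiment. Let $\Delta(s)$ be the maximum of $|\hat Q_k-Q_k|(s,u)$ over these recursions, $k\le H$ and $u$. Then $\E\int\Delta\min(1,\rho_m)\,d\lambda\le M^{-2}$.
\end{lemma}

Accuracy makes the two choices in \eqref{eq:sel} agree for most $\vartheta$, so the players steer together. We measure their progress by
\[
\Lambda_m=\int\frac{d\lambda}{1+\rho_m},\qquad\Gamma_m=\int\big(1-U\min_u\rho_{m,u}\big)_+d\lambda .
\]

\begin{lemma}[Joint exploration]\label{lem:expl}
For $m_1\le m\le M$, we have $\E\Lambda_m\le m^{-1/2}$ and $\E\Gamma_m\le2m^{-1/2}$.
\end{lemma}

\subsection{Verification without a clock}

Each window is very likely to contain a synchronized experiment. These form a tiny minority, and a player cannot recognize them. The zero-sum structure lets her proceed anyway. A minimax strategy secures $V^*$ against any behaviour, so it passes test \eqref{eq:test1} even on data from unsynchronized experiments. A candidate that promises more than it secures fails on synchronized data. The survivors are thus approximate lower bounds on $V^*$, and \eqref{eq:test2} finds one that is nearly the largest.

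The \emph{compensator} of \eqref{eq:test1} or \eqref{eq:test2} replaces term $j$ by its expectation given the history up to the state preceding $y_j$.

\begin{lemma}[Selection]\label{lem:select}
Suppose that:
\begin{enumerate}
\item[(i)] some candidate in the first window comes from a function $\hat Q$ with $\|\hat Q-Q^*\|\le\beta$;
\item[(ii)] some operator in the second window has $\|\hat\cT V-\cT V\|\le\beta$ for all candidates $V$ in the first;
\item[(iii)] the third window contains a synchronized experiment, with quantities $\Gamma_{m_1},\Gamma_{m_2}$;
\item[(iv)] all statistics \eqref{eq:test1} and \eqref{eq:test2} are within $\beta$ of their compensators.
\end{enumerate}
Then the selected strategy satisfies $\|V^*-\lv_\pi\|\le\Gamma_{m_1}+3Z^2m_1(\Gamma_{m_2}+2\eta)$.
\end{lemma}

\subsection{Discussion}

\textbf{Tightness of the assumptions.} It would be natural to weaken Assumption \ref{as:one}(b) by asking only that the stationary law of every strategy be at most $C\mu$. Appendix \ref{app:ex} shows that no bound independent of the number of states is then possible, even for a centralized learner.

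\textbf{Implementability.} Given the timetable, the algorithm needs only polynomially many model evaluations, linear programs and minimizations of \eqref{eq:loss}. The timetable is not explicit, but a random string written into the code once is valid for all games with high probability. The constant $c$ is very large and we have not optimized it. The theorems establish what is possible and do not offer a practical method.

\textbf{What is shared.} As in other self-play results, the players use the same code and parameters. They obtain coordination from chance coincidences, so our results do not say that simple best-response dynamics are efficient. They also keep experimenting, which is why Theorem \ref{thm:main} holds in expectation at each time and not along the whole path.

\section{Conclusion}

Under realizability, one unknown strategy that mixes and dominates the transitions is enough for polynomial-time self-play in zero-sum Markov games with general states and finite actions. The players need no resets, common observations, roles, shared randomness or common clock. With finitely many latent states, the optimal dependence on $\epsilon$ is attainable for an output strategy. Three questions remain open: the sharp polynomial cost of having no clock, the optimal rate for continuous latent states, and continuous action sets.

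\appendix

\section{Notations}

We fix $c_0$ first and then take $c$ large. For $Z\ge c$ this gives
\[
\zeta\le\xi,\qquad 2^{1-Z}\le1/M,\qquad \gamma^H\le e^{-Z}\le1/M,\qquad HW+1\le e^Z.
\]
Also $C,H,U\le Z^3$ and $|\Sigma|\le L$. The timetable fixes the length of each round. Every experiment therefore has the same length $T_0\le(H+1)Mn\le n^2$, and each $z_j^-$, $y_j$ and $y_j'$ occurs at a fixed time within it. The densities $\rho_m$ and $\tilde\rho$ are bounded by $m$ and have $\lambda$-integral $m$.

\section{Supporting lemmas}

\subsection{Proof of Lemma \ref{lem:fair}}

Replace each $X_j$ by a random sign with conditional mean $X_j$. By Jensen's inequality this can only increase the quantity to be bounded. Let $k=24ZL^2$. For a word $w\in\Sigma^k$, let $F(w)=\E(\frac1k\sum_{j\le k}X_j)^2$, where the process starts from $\mu$ and reads $w$. If $w$ is uniform, the signs are martingale differences. So $F$ has mean $1/k$.

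We first approximate all possible functions $F$ using one finite family. Let $q=\lceil2Z\log k\rceil$. Draw in advance the initial state and, for each of the $k$ steps, a pool of $q$ independent points from $\mu$. Generate each next state by rejection sampling from its pool, and then generate the sign from its conditional law. Each point is accepted with probability $1/Z$ on average. If a pool runs out, move to a cemetery state. This happens with probability at most $k(1-1/Z)^q\le1/k$, and otherwise the simulation is exact.

Given these draws, the simulation is a layered probabilistic automaton with $q+1$ nodes per layer and a fixed initial node. It is described by $D=2k|\Sigma|(q+1)^2$ probabilities, one for each layer, card, node, next node and sign. Round each transition distribution to one whose entries are multiples of $1/(kD)$. This changes the law of the output by at most $1/k$ in total variation. Hence $F$ is uniformly within $2/k$ of a convex combination of a fixed family of at most $(kD+1)^D$ functions $\Sigma^k\to[0,1]$.

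Draw $B=\lfloor n/k\rfloor$ independent uniform words. Since $L\ll n$, we have $B\ge k^2D\log(kD+1)$. By Hoeffding's inequality and a union bound, with probability at least $1-(kD+1)^{-D}$ no function in the family has an average on these words that exceeds its mean by more than $1/k$. Fix such words. Every $F$ then has average at most $6/k$ on them.

Concatenate the words and pad arbitrarily to length $n$. Each word $w$ except the first starts from a law at most $Z\mu$, so its sum of signs has expected absolute value at most $k\sqrt{ZF(w)}$. By concavity,
\[
\E\Big|\frac1n\sum_jX_j\Big|\le\sqrt{6Z/k}+2k/n\le1/L.\qquad\qed
\]

In a synchronized experiment, both players' rules are fixed during a phase. Given the history at the start of the phase, the initial states of its rounds form a Markov chain driven by the cards, with transition laws at most $Z\mu$. Lemma \ref{lem:fair} therefore applies to any $[-1,1]$-valued function of a round that has mean zero under a uniform card from every initial state.

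\subsection{Proof of Lemma \ref{lem:conc}}

\emph{Anchors.} Given the records, $\tilde\rho(y)/m$ is an average of $L$ independent $[0,1]$-valued variables with mean $\rho_m(y)/m$. By Cauchy--Schwarz,
\begin{equation}\label{eq:anch}
\E\|\tilde\rho-\rho_m\|\le m\,\E\int\sqrt{\rho_m/(mL)}\,d\lambda\le m\sqrt{C/L}\le m\xi .
\end{equation}

\emph{Actions.} Fix $y$ and $u$. The law of $z_j^-$ does not depend on the entry $u_j$ of its card. So $(\mathbf 1\{u_j=u\}-1/U)\,p(z_j^-,y)$ has mean zero under a uniform card. Apply Lemma \ref{lem:fair} in each phase, integrate over $y$ and sum over $u$:
\begin{equation}\label{eq:bal}
\E\sum_u\|\rho_{m,u}-\rho_m/U\|\le mUC/L .
\end{equation}

\emph{Change of measure.} Condition on $k_1,\dots,k_L$, which are independent of the first $m$ phases. The functions $\varphi$ then depend on the trajectory only through its states at a fixed set $I$ of at most $L+1$ times. The initial state is fixed, so we omit it from $I$.

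Define a second law $\bP'$ as follows. The states at times in $I$ are drawn in advance, independently from $\mu$. The payoffs of the transitions into them are drawn from their conditional law given both endpoints. Everything else, including the players' rules, is unchanged. Each modified transition has likelihood ratio $Cp\le C$. Hence
\[
\bP\le C^{L+1}\,\bP' .
\]

Let $\bar\varphi_j$ be the integral of $\varphi$ over a fresh record with $y\sim P(\cdot|z_j^-)$ and action $u_j$. Under $\bP'$, condition on the states drawn in advance. The functions $\varphi$ are now fixed. At most $L+1$ rounds have $y_j$ or $y_j'$ at a time in $I$. Over the remaining rounds, the terms $\varphi(z_j,r_j,y'_j)-\bar\varphi_j$ are martingale differences with range of length one. Let $Y$ be the maximum over $\varphi$ of the absolute value of their sum. The Azuma--Hoeffding inequality gives
\[
\bP(Y>x)\le C^{L+1}\,\bP'(Y>x)\le2e^ZC^{L+1}e^{-2x^2/N}.
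\]
Integrating this tail gives $\E Y^2\le\frac N2\big((L+1)\log C+Z+2\big)$.

Finally, for every $\varphi$,
\[
\Big|\frac1N\sum_j\bar\varphi_j-\bD\varphi\Big|\le\frac1m\sum_u\|\rho_{m,u}-\tilde\rho/U\|.
\]
With \eqref{eq:anch} and \eqref{eq:bal}, the expectation in the lemma is at most
\[
\frac{L+1}n+\sqrt{\frac{(L+1)\log C+Z+2}{2n}}+\frac{UC}L+\sqrt{\frac CL}\le\xi .\qquad\qed
\]

\section{Sample complexity analysis}

\subsection{Proof of Lemma \ref{lem:acc}}

Let $\psi(z,y)=p(z,y)/(p(z,y)+\tilde\rho(y))$. Let $\tilde K$ be the kernel \eqref{eq:K} with $\tilde\rho$ in place of $\rho_m$, and let $\tilde Q_k,\tilde V_k$ be the recursions with $(R,\tilde K)$. These depend on the data only through the anchors. Put $\bar KV(z)=\frac1n\sum_j\psi(z,y_j)V(y_j)$.

\emph{Step 1: regression.} The population version of \eqref{eq:loss} is
\[
\bD\Big[(1-g_f(z,y'))^2+\int g_f(z,\cdot)^2\tilde\rho\,d\lambda+(R_f(z)-r)^2\Big].
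\]
Apply Lemma \ref{lem:conc} to each inner sum of \eqref{eq:loss}, with $j_0=j$. Then apply it to the outer sum, whose terms lie in $[0,m+2]$. The expected maximum over $f$ of the difference between the two losses is at most $m\xi+(m+2)\xi\le4m\xi$. Up to a term independent of $f$, the population loss equals
\[
\mathcal E(f)=\bD\Big[\int(g_f-\psi)^2(p+\tilde\rho)\,d\lambda+(R_f-R)^2\Big].
\]

Take $f$ and $\nu$ from Assumption \ref{as:real}. Let $p'(z,y)$ be $f(z,y)$ times the density of the $\lambda$-absolutely continuous part of $\nu$, so that $\|p'(z,\cdot)-p(z,\cdot)\|\le\zeta$. Define $\tilde\rho'$ from $p'$ as $\tilde\rho$ is defined from $p$. Then $g_f\tilde\rho'=(1-g_f)p'$, and hence
\[
|g_f-\psi|(p+\tilde\rho)=|g_f\tilde\rho-(1-g_f)p|\le|\tilde\rho-\tilde\rho'|+|p-p'| .
\]
Thus $\mathcal E(f)\le(m+2)\zeta\le3m\xi$. Since $\hat f$ minimizes the empirical loss, $\E\,\mathcal E(\hat f)\le11m\xi$. Put
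\[
a_0(z)=|\hat R-R|(z)+\int|\hat g-\psi|(z,\cdot)\,\tilde\rho\,d\lambda .
\]
By Cauchy--Schwarz, $\E\,\bD a_0\le\sqrt{(m+1)\,11m\xi}\le5m\sqrt\xi$.

\emph{Step 2: sampling errors.} Let $\mathcal V$ consist of the constant $1$ and the functions $\tilde V_k$, $k<H$, of all the recursions. Put
\[
a_1(z)=\Big|\frac1n\sum_j|\hat g-\psi|(z,y_j)-\int|\hat g-\psi|(z,\cdot)\,\tilde\rho\,d\lambda\Big|+2\max_{V\in\mathcal V}|\bar KV-\tilde KV|(z).
\]
Apply Lemma \ref{lem:conc} to the families indexed by $\cF$ and by $\mathcal V$. It gives $\E a_1(z)\le3m\xi$, both for fixed $z$ and for $z=(y_j,u)$ with $j,u$ fixed. Let
\[
e(s)=\sum_u(a_0+a_1)(s,u),\qquad\bar e=\frac1n\sum_je(y_j).
\]
The function $\sum_ua_0(\cdot,u)$ belongs to a family indexed by $\cF$ and bounded by $2Um$. One more application of Lemma \ref{lem:conc} gives the first bound below, and Fubini's theorem gives the second:
\begin{equation}\label{eq:e}
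\E\bar e\le Um^2(5\sqrt\xi+2\xi+3\xi)\le10Um^2\sqrt\xi,\qquad
\E\int e\min(1,\tilde\rho)\,d\lambda\le5Um^2\sqrt\xi+3CUm\xi .
\end{equation}

\emph{Step 3: propagation.} We claim that $|\hat Q_k-\tilde Q_k|(s,u)\le e(s)+k\bar e$. All values lie in $[0,1]$, and $\op$ is nonexpansive in the maximum norm. By induction we may therefore assume $|\hat V_{k-1}-\tilde V_{k-1}|\le e+\omega$, where $\omega=\min\{1,(k-1)\bar e\}$. Then
\[
|\hat Q_k-\tilde Q_k|\le|\hat R-R|+|(\hat K-\bar K)\hat V_{k-1}|+|(\bar K-\tilde K)\tilde V_{k-1}|+\bar Ke+\omega\bar K1 .
\]
Since $\psi\le1$, we have $\bar Ke\le\bar e$. Since $\tilde K1\le1$, we have $\omega\bar K1\le\omega+|\bar K1-\tilde K1|$. The right side is thus at most $a_0+a_1+\bar e+\omega$, which proves the claim.

The map $\rho\mapsto p\rho/(p+\rho)$ is $1$-Lipschitz, so $|\tilde Q_k-Q_k|\le k\|\tilde\rho-\rho_m\|$. Therefore
\[
\Delta\le\min\{1,\ e+H\bar e+H\|\tilde\rho-\rho_m\|\}.
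\]
Use $\min(1,\rho_m)\le\min(1,\tilde\rho)+|\tilde\rho-\rho_m|$ together with \eqref{eq:anch} and \eqref{eq:e}. Since $M\ll L$,
\[
\E\int\Delta\min(1,\rho_m)\,d\lambda\le20\,CHUM^2\sqrt\xi\le M^{-2}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:expl}}

Condition on the history at the start of phase $m+1$, where $0\le m<M$, and write $\rho=\rho_m$. Let $G_k$ be the ideal version of $\hat G_k$. Put $\underline G_k=\min_uG_k$ and $\underline G_0=1$. Then $G_k(z)$ is the least probability of surviving $k$ transitions from $z$, and it is the same for both players. Let $\Delta^i$ be player $i$'s error for this recursion, and let $\delta_i=\int\Delta^i\min(1,\rho)\,d\lambda$. Lemma \ref{lem:acc} gives $\E\delta_i\le M^{-2}$. For $m=0$ the errors vanish.

\emph{Step 1: some strategy is likely to be killed.} From any $z$, follow $\pi_r$ after the first step. Let $q$ be the $\lambda$-density of $s_H$ without killing. Assumption \ref{as:one}(a) implies total variation distance at most $2^{-k}$ after $k\tau$ steps. So $\int(q-1/C)_+d\lambda\le2^{1-Z}\le1/M$. Count only the killing at the last transition. The map $x\mapsto x\rho/(x+\rho)$ is concave, nondecreasing and $1$-Lipschitz, so
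\begin{equation}\label{eq:ref}
G_H(z)\le\int\frac{q\rho}{q+\rho}\,d\lambda\le1-\int\frac{d\mu}{1+C\rho}+\frac1M\le1-\frac{\Lambda_m}{C^2}+\frac1M .
\end{equation}

\emph{Step 2: the players do almost as well.} Fix a starting state and $\vartheta$. Let both players plan at all steps $0,\dots,H-1$, and apply the killing. For $t\ge1$, let $d_t$ be the density of the surviving state. By \eqref{eq:K}, $d_t\le\min(1,\rho)$, whatever $\vartheta$ is.

Let $B_{t,\vartheta}$ be the set of states at which some player's choice in \eqref{eq:sel} differs from the choice made with $G_{H-t}$. Outside this set, the joint action played is within $1/M$ of minimizing $G_{H-t}$. Hence
\[
\int d_{t+1}\underline G_{H-t-1}\,d\lambda\le\int d_t\,\underline G_{H-t}\,d\lambda+\frac1M+\int_{B_{t,\vartheta}}\min(1,\rho)\,d\lambda .
\]
Player $i$'s choice at $s$ can differ only if $\vartheta$ is within $2\Delta^i(s)$ of one of the $U$ numbers $G_{H-t}(s,u)-\underline G_{H-t}(s)$. The fraction of such $\vartheta$ is at most $U(1/M+4M\Delta^i(s))$.

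Sum over $t$, noting that $\int d_1\underline G_{H-1}\,d\lambda=G_H(z_0)$, and apply \eqref{eq:ref}. Averaged over $\vartheta$, the probability of being killed is at least
\begin{equation}\label{eq:kill}
\frac{\Lambda_m}{C^2}-\frac{H+1}M-HU\sum_{i=1,2}\Big(\frac CM+4M\delta_i\Big).
\end{equation}

\emph{Step 3: killing is progress.} Since $p\le1$, a transition from $z$ is killed with probability at most
\[
b(z)=\int\frac{p(z,\cdot)}{1+\rho}\,d\lambda\in[0,1].
\]
So \eqref{eq:kill} is at most the mean of $\sum_{h=1}^Hb(z_{h-1})$ when both players plan throughout. Under a uniform card, $h$ is uniform, and $u^-$ equals the planned joint action with probability $1/U$. From every starting state, the mean of $HU\,b(z^-)$ under a uniform card is therefore at least \eqref{eq:kill}.

Apply Lemma \ref{lem:fair} to $b(z^-)$ minus its mean from the round's initial state. Over the rounds of phase $m+1$, the average of $b(z_j^-)$ is $\int(\rho_{m+1}-\rho_m)/(1+\rho_m)\,d\lambda$. Using $x\le2\log(1+x)$ on $[0,1]$ and taking expectations gives
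\[
\frac{\E\Lambda_m}{C^2}\le2HU\,\E\int\log\frac{1+\rho_{m+1}}{1+\rho_m}\,d\lambda+\frac{13\,CHU}M .
\]
Average over the first $m$ phases. The logarithms telescope and $\Lambda_m$ is nonincreasing, so
\[
\E\Lambda_m\le C^3HU\,\frac{2\log(1+m)+13}m\le m^{-1/2}\qquad(m_1\le m\le M).
\]
Finally, $(1-U\min_u\rho_{m,u})_+\le1/(1+\rho_m)+\sum_u|U\rho_{m,u}-\rho_m|$. By \eqref{eq:bal}, $\E\Gamma_m\le\E\Lambda_m+mU^2C/L\le2m^{-1/2}$. \qed

\subsection{Proof of Lemma \ref{lem:select}}

For a candidate $(V,\pi)$, put $J(s,b)=V(s)-\cT V(s,\pi,b)$ and $e(s)=\max_{b\in[A]}J(s,b)_+$. Against any opponent, $V(s_0)$ minus the value of $\pi$ equals $\sum_t\gamma^t\E J(s_t,b_t)$. Each $s_t$ with $t\ge1$ has law at most $\lambda$. Hence $V-\lv_\pi\le e+\frac\gamma{1-\gamma}\|e\|$, and
\begin{equation}\label{eq:cert}
\|(V-V^*)_+\|\le\|(V-\lv_\pi)_+\|\le Z^2\|e\| .
\end{equation}

\emph{The accurate candidate survives.} In a term of \eqref{eq:test1}, the action $a_j$ is uniform and independent of the opponent's actual action $b$, which need not be $b_j$. Given the past, $y_j$ and $b$, the term has mean $J(y_j,b)$ times an indicator. This is at most $e(y_j)$. Also, $y_j$ has conditional law at most $\lambda$. In every experiment, the compensator is therefore at most $Um_2\|e\|$.

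Let $(V^\circ,\pi^\circ)$ be the candidate in (i). Then $\|V^\circ-V^*\|\le\beta$, so $\cT V^\circ\ge Q^*-\beta$. Moreover, $V^\circ(s)\le\hat Q(s,\pi^\circ,b)$ for all $b$. Thus $e^\circ\le\max_u|\hat Q-Q^*|+\beta$ and $\|e^\circ\|\le(1+C)\beta$. By (iv), all its statistics are at most $Um_2(1+C)\beta+\beta\le\eta$.

\emph{Survivors secure what they promise.} Use the operator in (ii) and the experiment in (iii). The indicator in \eqref{eq:test1} can misjudge the sign of $J$ only where $|J|$ is at most the operator's error. Therefore
\[
\mathbf 1\{V>\hat\cT V(\cdot,\pi,b)\}\,J(\cdot,b)\ge J(\cdot,b)_+-\max_u|\hat\cT V-\cT V| .
\]
Because the experiment is synchronized, the compensator is the integral of the left side against $U\rho_{m_2,(\star,b)}\,\lambda$, summed over $b\in[A]$. It is thus at least $\|e\|-\Gamma_{m_2}-Um_2\beta$. Every survivor has $\|e\|\le\Gamma_{m_2}+2\eta$. For survivors, \eqref{eq:cert} is then at most $\omega=Z^2(\Gamma_{m_2}+2\eta)$.

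\emph{The selected survivor is nearly optimal.} Every survivor $V'$ has $\|(V'-V^\circ)_+\|\le\omega+\beta$. So the score of $V^\circ$ is at most $m_1(\omega+\beta)+\beta$, and the score of the selected $(V,\pi)$ is no larger. In the experiment in (iii), the compensator of \eqref{eq:test2} with $V'=V^\circ$ is
\[
\int(V^\circ-V)_+\,\rho_{m_1}\,d\lambda\ge\|(V^\circ-V)_+\|-\Gamma_{m_1}.
\]
Since $\omega\ge4\beta$, we conclude that
\begin{align*}
\|V^*-\lv_\pi\|&\le\|V^*-V^\circ\|+\|(V^\circ-V)_+\|+\|(V-\lv_\pi)_+\|\\
&\le\Gamma_{m_1}+m_1(\omega+\beta)+3\beta+\omega\le\Gamma_{m_1}+3m_1\omega .\qquad\qed
\end{align*}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $t>\max(t_1,t_2)+3W$ and a player. We verify the hypotheses of Lemma \ref{lem:select}.

\emph{Synchronization.} Cut each window into blocks of length $2T_0+2$. Consider the event that nobody starts an experiment in the first $T_0$ steps of a block, and that both start one at the next step with opposite roles. Given the past, this has probability at least $(1-2T_0n^{-3})\,n^{-6}/2\ge n^{-6}/4$. There are at least $n^8/4$ blocks per window. Except with probability $3e^{-n^2/16}$, each window therefore contains a complete synchronized experiment. In each window we use the first synchronized experiment that starts there. It starts at a stopping time, so Lemmas \ref{lem:acc} and \ref{lem:expl} apply to it.

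\emph{Hypotheses (i) and (ii).} For $V$ with values in $[0,1]$, the integrals of $V$ under $K_M$ and $P$ differ by at most $\int p^2/(p+\rho_M)\,d\lambda\le\Lambda_M$. Hence the ideal recursion $(\gamma,\val,0)$ satisfies $|Q_H-Q^*|\le\gamma^H+Z\Lambda_M$. Likewise, the ideal recursion $(\gamma,\val,V)$ satisfies $|Q_1-\cT V|\le\Lambda_M$. Since $1\le\min(1,\rho)+1/(1+\rho)$, Lemma \ref{lem:acc} gives $\E\|\Delta\|\le M^{-2}+\E\Lambda_M$.

In the first window, use the recursion $(\gamma,\val,0)$. In the second, use $(\gamma,\val,V)$ for all candidates $V$ of the first window. There are at most $W$ of them, and they are already fixed. Both $\|\hat Q_H-Q^*\|$ and $\max_V\|\hat\cT V-\cT V\|$ then have expectation at most
\[
M^{-2}+(1+Z^2)M^{-1/2}+Z/M\le M^{-1/3}.
\]
By Markov's inequality, (i) and (ii) each fail with probability at most $M^{-1/6}$.

\emph{Hypothesis (iii).} For $m\in\{m_1,m_2\}$, Lemma \ref{lem:expl} gives $\Gamma_m\le m^{-1/4}$ except with probability $2m^{-1/4}$.

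\emph{Hypothesis (iv).} Index the statistics by the starting times of the experiments involved, including all pairs of candidates in \eqref{eq:test2}. There are at most $2W^3$ of them. The functions in each statistic are fixed before its data are collected. Its difference from its compensator is a sum of at most $m_2n$ martingale differences bounded by $2AU/n$. By Azuma's inequality, (iv) fails with probability at most
\[
4W^3\exp\big(-\beta^2n/(8A^2U^2m_2)\big)\le1/M .
\]

\emph{Conclusion.} The failure probabilities sum to at most $3m_1^{-1/4}$. Outside these events, Lemma \ref{lem:select} and $m_1\ll m_2\ll M$ give $\|V^*-\lv_\pi\|\le2m_1^{-1/4}$. The player is in an experiment at time $t$ with probability at most $T_0n^{-3}\le1/n$. Otherwise she plays the selected strategy. Since $\NG\le\min\{1,\sum_i\|V^{*i}-\lv^i_{\pi^i}\|\}$,
\[
\E\,\NG(\pi_t^1,\pi_t^2)\le10\,m_1^{-1/4}+2/n\le1/Z .
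\]
Finally, $3W+1\le Z^c$. \qed

\section{Proofs of Theorem \ref{thm:block} and Corollary \ref{cor:rat}}

\subsection{Proof of Theorem \ref{thm:block}}\label{app:block}

Here $\mu$ is the mixture of the laws $O_\ell$ with the latent stationary probabilities. Each latent state has $\lambda$-mass at least one, and $S\le C$. Both $p(z,\cdot)$ and $\cT V(\cdot,u)$ depend only on the latent state. We keep the experiment of Section \ref{sec:alg}, whose length $T_0$ does not depend on $\epsilon$, and use it only to collect records.

\paragraph{The variant.} Let $\delta=\epsilon/40$ and $k=\lceil Z^{c_1}\epsilon^{-2}\log(1/\epsilon)\rceil$, for a large absolute constant $c_1$ chosen before $c$. A player repeats the following \emph{campaign}. She waits a uniform number of steps in $\{0,\dots,T_0-1\}$ and draws a role. She then runs $4k$ consecutive experiments in that role, grouped into four \emph{batches} of $k$. A batch lasts $B=kT_0$ steps and has $N'=kMn$ records.

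Let $\cQ$ be the class of functions $\theta(\phi(x),u)$, where $\phi\in\Phi$ and $\theta$ takes values in $\{0,1/N',\dots,1\}$. For a batch, let $\hat\cT V$ be the least-squares fit in $\cQ$ to the targets $(1-\gamma)r_j+\gamma V(y_j')$. Its candidate comes from $\lceil Z\log k\rceil+1$ iterations of $\hat Q\mapsto\hat\cT\val\hat Q$, started at $0$.

Selection is as before, with batches in place of experiments and windows of length
\[
W'=5B\big(\lceil2T_0\log(1/\delta)\rceil+2\big).
\]
In the statistics and in $\rho$, replace $n$ by $n'=kn/8$ and both $m_1,m_2$ by $8M$, so that all records of a batch are used. Take $\beta=Z^{10}\sqrt{\log(N'/\delta)/k}$. Lemma \ref{lem:select} and its proof apply unchanged, where a batch is synchronized if all its experiments are.

\paragraph{Synchronization.} Delays and roles are independent of the play. Condition on the opponent's entire schedule, and consider a campaign whose waiting period begins at time $t_0$. Whatever the delay, its first and third batches lie in
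\[
[t_0,\ t_0+B+T_0)\qquad\text{and}\qquad[t_0+2B,\ t_0+3B+T_0).
\]
The opponent's waiting periods are shorter than $T_0$ and are $4B$ apart. So one of these intervals lies entirely within the experiments of a single campaign of the opponent. With probability $1/(2T_0)$, the delay aligns the experiments and the roles are opposite. Each window thus contains a synchronized batch, except with probability $\delta$. We now condition on both schedules and use the first such batch in each window.

\paragraph{Coverage.} By Lemma \ref{lem:expl}, each experiment of a synchronized batch has $\Gamma_M\le1/2$ with conditional probability at least $1/2$. In that case $U\rho_{M,u}\ge1/2$ everywhere, because each latent state has mass at least one. Except with probability $e^{-k/8}\le\delta$, at least $k/4$ experiments have this property. Then
\begin{equation}\label{eq:cov}
\sum_{j:\,u_j=u}p(z_j^-,\cdot)\ge n'/U\qquad\text{for all }u,
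\end{equation}
so the batch has $\Gamma=0$.

\paragraph{Regression.} Fix $Q\in\cQ$ and $V\in\val\cQ$. Let $Y_j$ be the squared loss of $Q$ on record $j$ minus that of $\cT V$. Let $\E_j$ denote expectation given the history up to the state preceding $y_j$. Then $|Y_j|\le1$,
\[
\E_jY_j=\int p(z_j^-,\cdot)\,(Q-\cT V)^2(\cdot,u_j)\,d\lambda,\qquad\E_jY_j^2\le4\,\E_jY_j .
\]
It follows that $\E_je^{-Y_j/8}\le e^{-\E_jY_j/16}$. Put $d=\log(|\cQ|/\delta)$, so that $d\le Z^5\log(N'/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\sum_j\E_jY_j\le2\sum_jY_j+32d\qquad\text{for all such }Q,V.
\]
Some member of $\cQ$ is uniformly within $1/N'$ of $\cT V$, so the least-squares fit has $\sum_jY_j\le2$. By \eqref{eq:cov} and Cauchy--Schwarz,
\[
\|\hat\cT V-\cT V\|\le\sqrt{CU(4+32d)/n'}\le\alpha:=\sqrt{\log(N'/\delta)/k}\qquad\text{for all }V\in\val\cQ .
\]
All candidates lie in $\val\cQ$, so this gives (ii).

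For (i), let $x_l=\sup|\cT\val\hat Q_l-Q^*|$ along the iteration. Then $x_0\le1$ and $x_{l+1}\le\gamma(\alpha+x_l)$. The final iterate therefore satisfies $\|\hat Q-Q^*\|\le\alpha+C(1/k+Z\alpha)\le\beta$.

\paragraph{Conclusion.} Each statistic differs from its compensator by a sum of at most $N'$ martingale differences bounded by $2AU/n'$. Azuma's inequality and a union bound over at most $2W'^3$ statistics give (iv), except with probability $\delta$. The total failure probability is at most $9\delta$ per player. Otherwise Lemma \ref{lem:select} gives $\|V^*-\lv_\pi\|\le Z^{O(1)}\beta\le\epsilon/4$, provided $c_1$ is large. Hence $\E\,\NG\le\epsilon/2+18\delta\le\epsilon$. The required delay is $3W'+1\le Z^c\epsilon^{-2}\log^2(1/\epsilon)$. \qed

\subsection{Proof of Corollary \ref{cor:rat}}

In the averaged game, the action of player 2 has no effect. Give a fictitious player 2 the view and the models of player 1, with payoffs $1-r^1_t$ and payoff functions $1-R_f$. Let her run Algorithm \ref{alg} from time $t_1$. The observations of player 1 have the same law as against $\pi^2$. Her term in $\gap$ is exactly her loss relative to a best response to $\pi^2$. Theorem \ref{thm:main} gives the claim. \qed

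\section{Limitations of a weaker assumption: an example}\label{app:ex}

Let $\gamma=1/2$ and let player 2 have no influence. The states are contexts $x\in[D]$ and leaves $(x,a,w)$, with $a\in\{1,2\}$ and $w\in\{0,1\}$. They are fully observed. Each context has an unknown correct action $a^*(x)$. From $x$, action $a$ leads with probability $1/2$ to the leaf $(x,a,\mathbf 1\{a=a^*(x)\})$, and otherwise to a uniform context. A leaf always leads to a uniform context. Player 1 receives $w$ at a leaf and $0$ at a context.

A single model satisfies Assumption \ref{as:real} with $\zeta=0$ for every $a^*$. It gives contexts their true probabilities and, from $(x,a)$, gives weight $1/2$ to both leaves $(x,a,0)$ and $(x,a,1)$. The measure $\nu^i$ counts the contexts and the reachable leaves. Uniform play satisfies Assumption \ref{as:one}(a) with $\tau=2$. Its stationary law $\mu$ gives the contexts total mass $2/3$, and the stationary law of every strategy is at most $2\mu$.

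Draw $a^*$ uniformly. After at most $D/2$ steps, at least half of the contexts are untried. At each of them any learner errs with probability $1/2$, and so loses at least $\gamma(1-\gamma)/4=1/16$ in expectation. Thus $\E\int\gap\,d\mu\ge1/48$, however large $D$ is.

\end{document}
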